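\documentclass[12pt, a4paper, leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\oF}{\overline{F}}
\newcommand{\vf}{\varphi^{\rm free}}

\title[Sharp bounds for free extreme value densities]{Sharp bounds and converse theorems for convergence of densities to free extreme value distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the uniform distance between the density of a normalized free maximum and the free extreme value density of index $\alpha$, for sample distributions with a continuous positive density near their right endpoint. For $\alpha\notin[-1,0)$ and explicit norming constants, we find the exact worst-case distance, at every sample size, under a sufficiently small bound on the von Mises remainder. For the same indices and any monotone rate, we characterize the distributions which achieve that rate on the real line with some norming constants. For $-1\le\alpha<0$, we give necessary and sufficient conditions for uniform convergence.
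\end{abstract}

\maketitle

\section{Introduction}

The normalized maximum of a large independent sample has a limit law of Fr\'echet, Weibull or Gumbel type whenever it has a non-degenerate limit law (see \cite{R}). Much is known about the accuracy of this approximation. Hall \cite{Hall79} found the rate $1/\log n$ for normal samples, and Smith \cite{S82} obtained uniform rates from slow variation with remainder. At the level of densities, de Haan and Resnick \cite{HR82} proved convergence under the von Mises conditions. Sweeting \cite{Sw85} showed that conditions of this type characterize locally uniform convergence, and Omey \cite{O88} gave rates. Falk and Marohn \cite{FM93} related von Mises remainders of power order to the distance from a generalized Pareto density and to the rate for extremes, and they proved a converse. For excesses over a threshold, under a second-order regular variation condition, Raoult and Worms \cite{RW03} determined the rate in the Kolmogorov distance, and Padoan and Rizzelli \cite{PR24} did so in the variational and Hellinger distances.

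The free counterpart of this theory is due to Ben Arous and Voiculescu \cite{BV06}. If $X_1,\dots,X_n$ are freely independent selfadjoint variables with distribution function $F$, then their maximum in the spectral order has the distribution function
$$
F^{\Box\hspace{-.55em}\lor n}=\max\{1-n\oF,0\},\qquad \oF:=1-F.
$$
Up to affine maps, its non-degenerate limit laws are the {\it free extreme value distributions} $\Phi_\alpha^{\rm free}$. Their densities vanish outside an open interval $I_\alpha$, on which
$$
\vf_\alpha(x)=
\begin{cases}
\alpha x^{-\alpha-1}, & \alpha>0,\quad I_\alpha=(1,\infty)\quad\text{(free Fr\'echet)};\\
|\alpha|\,|x|^{-\alpha-1}, & \alpha<0,\quad I_\alpha=(-1,0)\quad\text{(free Weibull)};\\
e^{-x}, & \alpha=0,\quad I_0=(0,\infty)\quad\text{(free Gumbel)}.
\end{cases}
$$
These are generalized Pareto laws. See also Grela and Nowak \cite{GN20} for the link with threshold excesses.

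Ueda \cite{U22} bounded the Kolmogorov distance to $\Phi_\alpha^{\rm free}$ by Stein's method. The work closest to ours is that of Kindaichi and Ueda \cite{KU}. For $\alpha\notin[-1,0)$, they proved that the densities converge uniformly on $I_\alpha$ at the rate $O(n^{-1}\lor g(F^{-1}(e^{-1/n})))$, where $g$ is a non-increasing majorant of a von Mises remainder and tends to zero. Their theorem raises three questions. What is the best bound that the remainder gives? Which condition is necessary for a given rate? What happens for $-1\le\alpha<0$?

Throughout the paper we assume that
\begin{equation}\label{eq:standing}
F \text{ is } C^1 \text{ with } F'>0 \text{ on some interval } (x_0,\omega_F),\quad\text{and}\quad F(\omega_F-)=1,
\end{equation}
where $\omega_F:=\sup\{x:F(x)<1\}$. We always take $n>1/\oF(x_0)$ and define $u_n$ by $\oF(u_n)=1/n$. For $a>0$ and $b\in\R$, the density of $((X_1\lor\dots\lor X_n)-b)/a$ is
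$$
w_n^{a,b}(x)=naF'(ax+b)\,\mathbf 1_{(u_n,\omega_F)}(ax+b).
$$
These definitions also make sense for real $n$. Put $\beta:=|\alpha|$ and $p:=1+1/\alpha$ if $\alpha\ne0$, and $\beta=p:=1$ if $\alpha=0$. The von Mises remainder $k_\alpha$ and the norming constants are as follows:
$$
\begin{array}{l|l|l}
 & k_\alpha(x) & (a_n,b_n)\\ \hline
\alpha>0,\ \omega_F=\infty,\ u_n>0 & xF'(x)/\oF(x)-\beta & (u_n,\,0)\\
\alpha<0,\ \omega_F<\infty & (\omega_F-x)F'(x)/\oF(x)-\beta & (\omega_F-u_n,\,\omega_F)\\
\alpha=0 & (\oF/F')'(x) & (\oF(u_n)/F'(u_n),\,u_n)
\end{array}
$$
The {\it von Mises condition} says that $k_\alpha(x)\to0$ as $x\uparrow\omega_F$. We write
$$
w_n:=w_n^{a_n,b_n},\qquad D_n:=\sup_{x\in\R}|w_n(x)-\vf_\alpha(x)|,\qquad \eta_n:=\sup_{u_n\le x<\omega_F}|k_\alpha(x)|.
$$

\begin{theorem}\label{thm:A}
Assume \eqref{eq:standing} and $\eta_n\le\epsilon$, where $\epsilon>0$ and $n$ may be real. Then $D_n\le K_\alpha(\epsilon)$ in each of the following cases.
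\begin{itemize}
\item {\bf The case $\alpha>0$.} Here $\omega_F=\infty$, $u_n>0$, $\epsilon\le1$ and
$$K_\alpha(\epsilon):=\epsilon.$$
Moreover, every such $F$ satisfies $\sup_{t\in[n,\infty)}D_t=\eta_n$.
\item {\bf The case $\alpha<-1$.} Here $\omega_F<\infty$, $\epsilon<\beta-1$ and
$$
K_\alpha(\epsilon):=\frac{\beta\epsilon}{\beta-1-\epsilon}\left(1-\frac{\epsilon(1+\epsilon)}{\beta(\beta-1)}\right)^{(\beta-1)/\epsilon}.
$$
As $\epsilon\to0$, we have $K_\alpha(\epsilon)\sim\frac{\beta}{\beta-1}e^{-1/\beta}\epsilon$.
\item {\bf The case $\alpha=0$.} Here $F$ is twice differentiable on $(x_0,\omega_F)$, $\epsilon\le1/3$ and
$$
K_0(\epsilon):=\max_{0\le x\le1}\left\{(1-\epsilon x)^{1/\epsilon-1}-e^{-x}\right\}.
$$
We have $\kappa\epsilon\le K_0(\epsilon)\le\kappa\epsilon+\epsilon^2$, where $\kappa:=(\sqrt2-1)e^{\sqrt2-2}=0.2305\ldots$
\end{itemize}
In each case and for every $n>1$, the supremum of $D_n$ over all such $F$ equals $K_\alpha(\epsilon)$. This remains true if $F$ is also required to satisfy the von Mises condition.
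\end{theorem}

The bound holds on the whole line and has no term $n^{-1}$. It implies the theorem of \cite{KU}, with the norming constants used there (Remark \ref{rem:KU}). Since it is not asymptotic, it also applies to variables that are not identically distributed (Remark \ref{rem:nonid}).

For the converse we allow arbitrary norming constants, and we measure the error either on $\R$ or, as in \cite{KU}, on $I_\alpha$:
$$
\Delta_n:=\inf_{a>0,\,b\in\R}\ \sup_{\R}|w_n^{a,b}-\vf_\alpha|,\qquad
\delta_n:=\inf_{a>0,\,b\in\R}\ \sup_{I_\alpha}|w_n^{a,b}-\vf_\alpha|.
$$
The remainder $\eta_n$ is replaced by a quantity that needs only one derivative and is invariant under translations:
$$
\ell(t):=\log\bigl(t^pF'(u_t)\bigr),\qquad \Omega_n:=\sup\{|\ell(t')-\ell(t)|:\ n\le t\le t'\le et\}.
$$
We write $A\lesssim B$ if there are $c,C>0$, depending only on $\alpha$, such that $A\le CB$ whenever $B\le c$.

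\begin{theorem}\label{thm:B}
Assume only \eqref{eq:standing}, and let $m,n$ denote integers.
\begin{itemize}
\item {\bf The case $\alpha\notin[-1,0)$.} We have
\begin{equation}\label{eq:B}
\Omega_n\lesssim\sup_{m\ge n}\Delta_m\lesssim\Omega_n,\qquad
\Omega_{2n}\lesssim\sup_{m\ge n}\delta_m\lesssim\Omega_n.
\end{equation}
Hence, for any non-increasing $r_n\to0$, we have $\Delta_n=O(r_n)$ if and only if $\Omega_n=O(r_n)$. The same holds for $\delta_n$ if also $r_n=O(r_{2n})$.
\item {\bf The case $\alpha=-1$.} We have $\delta_n\to0$ if and only if $\Omega_n\to0$. We have $\Delta_n\to0$ if and only if $F'$ has a finite positive limit at $\omega_F$.
\item {\bf The case $-1<\alpha<0$.} We have $\delta_n\to0$ if and only if $\omega_F<\infty$ and there is $c>0$ such that
$$
F'(\omega_F-y)=c\beta y^{\beta-1}+O(1)\quad\text{as } y\downarrow0
$$
and $(cn)^{-1/\beta}\le\omega_F-u_n$ for all large $n$. Then $\delta_n=O(n^{1-1/\beta})$. The criterion for $\Delta_n\to0$ is the same, with equality in place of the inequality.
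\end{itemize}
\end{theorem}

The condition $\Omega_n\to0$ means that $F'(u_t)$ is regularly varying with index $-p$. The qualitative content of \eqref{eq:B} is thus a free analogue of Sweeting's theorem, and $\Omega_n=O(r_n)$ is a remainder condition of the kind used in \cite{S82,O88}. Unlike \cite{FM93,RW03,PR24}, we need neither power decay nor regular variation of the rate. The starting point for Theorem \ref{thm:A}, namely integrating a bound on the von Mises remainder, comes from \cite[Section 2.4]{R} and is also used in \cite{KU}.

Theorem \ref{thm:A} is proved in Theorems \ref{thm:F}, \ref{thm:W} and \ref{thm:G}. Theorem \ref{thm:B} is proved in Theorems \ref{thm:F2}, \ref{thm:W2}, \ref{thm:W3}, \ref{thm:W4} and \ref{thm:G2}.

\section{The case $\alpha>0$ (Fr\'echet type)}

In this section the norming constants are $a_n=u_n$ and $b_n=0$. The two lemmas are stated for other indices too, since we use them again later.

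\begin{definition}
For $\alpha>0$, $n>1$ and $\epsilon>0$, let $\calF_\alpha(n,\epsilon)$ be the set of all $F$ such that
\begin{enumerate}
\item[(F-1)] \eqref{eq:standing} holds with $\oF(x_0)>1/n$, $\omega_F=\infty$ and $u_n>0$;
\item[(F-2)] $\eta_n\le\epsilon$.
\end{enumerate}
\end{definition}

We parametrize $I_\alpha$ by $s>0$, putting $x_s:=e^s$ if $\alpha>0$ and $x_s:=-e^{-s}$ if $\alpha<0$.

\begin{lemma}\label{lem:rep}
Suppose that $\alpha>0$, $\omega_F=\infty$ and $u_n>0$, or that $\alpha<0$ and $\omega_F<\infty$. Put $\chi(s):=k_\alpha(a_nx_s+b_n)$. Then $w_n=0$ outside $I_\alpha$, and
\begin{equation}\label{eq:rep}
w_n(x_s)=|x_s|^{-\alpha-1}(\beta+\chi(s))\exp\Bigl(-\int_0^s\chi\Bigr),\qquad s>0.
\end{equation}
If $\eta_n\le\epsilon$, then
\begin{equation}\label{eq:env}
|x_s|^{\alpha+1}|w_n(x_s)-\vf_\alpha(x_s)|\le(\beta+\epsilon)e^{\epsilon s}-\beta\le\epsilon(1+\beta s)e^{\epsilon s}.
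\end{equation}
Conversely, given $n>1$, every continuous $\chi:[0,\infty)\to(-\beta,\infty)$ tending to $0$ arises from some $F$ that satisfies the von Mises condition.
\end{lemma}

\begin{proof}
The map $x\mapsto a_nx+b_n$ sends $I_\alpha$ onto $(u_n,\omega_F)$, which gives the first claim. Let $S(x):=n\oF(a_nx+b_n)$. By the definition of $k_\alpha$,
$$
-\frac{d}{ds}\log S(x_s)=\frac{|x_s|\,w_n(x_s)}{S(x_s)}=\beta+\chi(s).
$$
Since $S(x_s)=1$ at $s=0$ and $e^{-\beta s}=|x_s|^{-\alpha}$, we obtain \eqref{eq:rep}. With $z:=-\int_0^s\chi$ we have $|z|\le\epsilon s$, so
$$
|(\beta+\chi(s))e^z-\beta|\le\beta|e^z-1|+\epsilon e^z\le\beta(e^{\epsilon s}-1)+\epsilon e^{\epsilon s}.
$$
Together with $e^{\epsilon s}-1\le\epsilon se^{\epsilon s}$, this proves \eqref{eq:env}. For the converse, put $\chi(s):=\chi(0)$ for $s<0$ and define $F$ by
$\oF(x_s):=\min\{1,n^{-1}\exp(-\beta s-\int_0^s\chi)\}$ for $s\in\R$.
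\end{proof}

\begin{theorem}\label{thm:F}
Let $\alpha>0$, $0<\epsilon\le1$ and $F\in\calF_\alpha(n,\epsilon)$. Then
$$
|k_\alpha(u_n)|\le D_n\le\eta_n\qquad\text{and}\qquad\sup_{t\in[n,\infty)}D_t=\eta_n.
$$
In particular, $D_n=|k_\alpha(u_n)|$ if $|k_\alpha|$ is non-increasing on $[u_n,\infty)$. The value $D_n=\epsilon$ is attained by some $F\in\calF_\alpha(n,\epsilon)$ satisfying the von Mises condition.
\end{theorem}

\begin{proof}
Since $\eta_n\le1$, the bound \eqref{eq:env} gives
$$
|w_n(e^s)-\vf_\alpha(e^s)|\le\eta_n(1+\alpha s)e^{-\alpha s}\le\eta_n.
$$
By \eqref{eq:rep}, the left-hand side tends to $|k_\alpha(u_n)|$ as $s\downarrow0$. This proves the first claim. Applying it to every real $t\ge n$ proves the second, because $u_t$ runs through $[u_n,\infty)$. For the last claim, take $\chi(s)=\epsilon e^{-s}$ in Lemma \ref{lem:rep}.
\end{proof}

We turn to arbitrary norming constants. An estimate on $I_\alpha$ alone allows some mass to lie to the left of $I_\alpha$. We control this mass by comparing the sample sizes $m$ and $2m$.

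\begin{lemma}\label{lem:conv}
For every $\alpha\in\R$, we have $\Omega_{2n}\lesssim\sup_{m\ge n}\delta_m$ and $\Omega_n\lesssim\sup_{m\ge n}\Delta_m$, where $m,n$ are integers.
\end{lemma}

\begin{proof}
All implied constants depend only on $\alpha$. Put $G:=1-\Phi_\alpha^{\rm free}$, so that $\vf_\alpha=\beta G^p$ on $I_\alpha$. Let $\xi$ be the left endpoint of $I_\alpha$, define $\xi'$ by $G(\xi')=1/100$, and put $J:=(\xi,\xi']$. On $J$, the function $\vf_\alpha$ lies between two positive constants.

Let $d>\sup_{m\ge n}\delta_m$ be small. For each $m\ge n$, choose $(a,b)$ such that $w:=w_m^{a,b}$ satisfies $|w-\vf_\alpha|<d$ on $I_\alpha$, and put $S(x):=m\oF(ax+b)$. Then $w>0$ on $J$. Hence $0<S<1$ on $J$, and $\theta_m:=1-S(\xi)\ge0$. Integration from $\xi$ gives
\begin{equation}\label{eq:SG}
S+\theta_m=G+O(d)\quad\text{on } J.
\end{equation}
In particular $S(\xi')+\theta_m\le1/50$. So $\theta_m\le1/50$, and $S$ takes every value $v\in[1/50,1-\theta_m)$ on $J$. At the point where $S(x)=v$, we have $ax+b=u_{m/v}$.

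We claim that
\begin{equation}\label{eq:osc}
\ell(m/v)=C_m+O(d),\qquad 1/50\le v<1-\theta_m,
\end{equation}
with $C_m$ independent of $v$. If $p=0$, this follows from $maF'(u_{m/v})=1+O(d)$. If $p\ne0$, then $(w/\beta)^{1/p}=G+O(d)$ on $J$. With $Q(t):=F'(u_t)^{1/p}$ and $A_m:=(ma/\beta)^{1/p}$, the relation \eqref{eq:SG} yields
\begin{equation}\label{eq:Q}
A_mQ(m/v)=v+\theta_m+O(d),\qquad 1/50\le v<1-\theta_m.
\end{equation}
Use \eqref{eq:Q} at size $m$ with $v=\frac14,\frac18$, and at size $2m$ with $v=\frac12,\frac14$. This gives two expressions for the same ratio:
$$
\frac{Q(4m)}{Q(8m)}=1+\frac1{1+8\theta_m}+O(d)=1+\frac1{1+4\theta_{2m}}+O(d).
$$
Therefore $\theta_m\le\frac12\theta_{2m}+O(d)$. Taking the supremum over $m\ge n$, which is finite, we get $\sup_{m\ge n}\theta_m=O(d)$. Since $\ell(t)=p\log(tQ(t))$, the claim \eqref{eq:osc} now follows from \eqref{eq:Q}.

Thus the oscillation of $\ell$ on $[2m,50m]$ is $O(d)$. For $t\ge2n$, the interval $[t,et]$ lies in $[2m,50m]$ with $m=\lfloor t/2\rfloor\ge n$. Hence $\Omega_{2n}=O(d)$, and we let $d$ decrease to $\sup_{m\ge n}\delta_m$.

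If $d>\sup_{m\ge n}\Delta_m$ is small, we can choose $(a,b)$ with $|w-\vf_\alpha|<d$ on all of $\R$. Then $\theta_m=0$, since otherwise $w$ would be continuous at $\xi$, where $\vf_\alpha$ jumps by $\beta$. So \eqref{eq:osc} and the continuity of $\ell$ bound the oscillation on $[m,50m]$. Taking $m=\lfloor t\rfloor$ gives $\Omega_n=O(d)$.
\end{proof}

For the opposite inequalities we use two facts, valid for all $\alpha$. Differentiating $\oF(u_t)=1/t$ gives
\begin{equation}\label{eq:q}
q(t):=t\frac{du_t}{dt}=\frac{\oF(u_t)}{F'(u_t)}=t^{p-1}e^{-\ell(t)}.
\end{equation}
Also, if $t,t'\ge n$ and $|\log(t'/t)|\le s$, then $|\ell(t)-\ell(t')|\le(1+s)\Omega_n$, and therefore
\begin{equation}\label{eq:potter}
|e^{\ell(t)-\ell(t')}-1|\le\Omega_n(1+s)e^{(1+s)\Omega_n}.
\end{equation}

\begin{theorem}\label{thm:F2}
The estimates \eqref{eq:B} hold for $\alpha>0$.
\end{theorem}

\begin{proof}
We have $\delta_m\le\Delta_m$, and $\Omega_n$ is non-increasing. By Lemma \ref{lem:conv}, it is therefore enough to prove $\Delta_n\lesssim\Omega_n$.

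Let $\Omega_n\le1/(2\alpha)$. Then $q(t)\ge e^{-\Omega_n}q(n)$ for $t\ge n$, so $\omega_F=\infty$. Put $b:=u_n-\alpha q(n)$. For $t\ge n$, \eqref{eq:q} gives
\begin{align*}
\frac{(u_t-b)F'(u_t)}{\oF(u_t)}
&=\frac{\alpha q(n)}{q(t)}+\int_0^{\log(t/n)}\frac{q(te^{-s})}{q(t)}\,ds\\
&=\int_0^\infty e^{-s/\alpha}e^{\ell(t)-\ell(n\lor te^{-s})}\,ds.
\end{align*}
By \eqref{eq:potter}, this is $\alpha+O(\Omega_n)$, uniformly in $t\ge n$. Hence the remainder $\eta_n$ of the translate $F(\cdot+b)$ is $O(\Omega_n)$. Its threshold $u_n-b$ is positive, so Theorem \ref{thm:F} applies to it when $\Omega_n$ is small, and gives $\Delta_n=O(\Omega_n)$.
\end{proof}

\begin{example}
For the following distributions, the bound obtained in \cite{KU} is $O(n^{-1})$. In each case $|k_\alpha(u_t)|$ decreases in $t$, so Theorem \ref{thm:F} gives $D_n$ exactly.
\begin{enumerate}
\item ({\it Cauchy distribution}) Here $\alpha=1$, $u_t=\cot(\pi/t)$ and $k_1(u_t)=\frac t{2\pi}\sin\frac{2\pi}t-1$. For $n\ge3$,
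$$
D_n=1-\frac n{2\pi}\sin\frac{2\pi}n\sim\frac{2\pi^2}{3n^2}.
$$
\item ({\it Log-logistic distribution}) If $\oF(x)=(1+x^\alpha)^{-1}$ for $x>0$, then $k_\alpha=-\alpha\oF$. Hence $D_n=\alpha/n$ for $n\ge\alpha\lor2$.
\item ({\it Fr\'echet distribution}) Let $F(x)=\exp(-x^{-\alpha})$ and $z:=-\log(1-1/t)$. Then $k_\alpha(u_t)=\alpha z/(e^z-1)-\alpha$, so $D_n\sim\alpha/(2n)$. For $\alpha=1$, however, $\ell(t)=2\log\frac{z}{2\sinh(z/2)}=O(t^{-2})$. The translation in Theorem \ref{thm:F2} then improves the error to $O(n^{-2})$.
\end{enumerate}
\end{example}

\begin{remark}\label{rem:nonid}
Let $X_1,\dots,X_n$ be free with distribution functions $F_1,\dots,F_n$. By \cite{BV06}, their maximum has the distribution function $\max\{1-\sum_i\oF_i,0\}$. This is $F^{\Box\hspace{-.55em}\lor n}$ for $F=n^{-1}\sum_iF_i$. So Theorem \ref{thm:A} applies, with the same constants, whenever this average satisfies its hypotheses.
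\end{remark}

\section{The case $\alpha<0$ (Weibull type)}

In this section $\beta=-\alpha$. When $\omega_F<\infty$, the norming constants are $a_n=\omega_F-u_n$ and $b_n=\omega_F$.

\begin{definition}
For $\alpha<0$, $n>1$ and $\epsilon>0$, let $\calF_\alpha(n,\epsilon)$ be the set of all $F$ such that
\begin{enumerate}
\item[(W-1)] \eqref{eq:standing} holds with $\oF(x_0)>1/n$ and $\omega_F<\infty$;
\item[(W-2)] $\eta_n\le\epsilon$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:W}
Let $\alpha<-1$ and $0<\epsilon<\beta-1$. Then
$$
\sup_{F\in\calF_\alpha(n,\epsilon)}D_n=K_\alpha(\epsilon).
$$
The supremum is approached by distributions satisfying the von Mises condition.
\end{theorem}

\begin{proof}
By \eqref{eq:env}, the error at $x_s$ is at most
$$
M(s):=e^{-(\beta-1)s}\{(\beta+\epsilon)e^{\epsilon s}-\beta\}.
$$
The derivative $M'(s)$ has the sign of $\beta(\beta-1)-(\beta+\epsilon)(\beta-1-\epsilon)e^{\epsilon s}$. So $M$ is largest at the point $s_*>0$ given by
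$$
e^{-\epsilon s_*}=\frac{(\beta+\epsilon)(\beta-1-\epsilon)}{\beta(\beta-1)}=1-\frac{\epsilon(1+\epsilon)}{\beta(\beta-1)}.
$$
There $(\beta+\epsilon)e^{\epsilon s_*}-\beta=\beta\epsilon/(\beta-1-\epsilon)$, and hence $M(s_*)=K_\alpha(\epsilon)$.

For $0<\nu<s_*$, choose a continuous, compactly supported $\chi$ with $|\chi|\le\epsilon$, $\chi=-\epsilon$ on $[0,s_*-\nu]$ and $\chi(s_*)=\epsilon$. Lemma \ref{lem:rep} provides a corresponding $F\in\calF_\alpha(n,\epsilon)$. By \eqref{eq:rep}, its error at $x_{s_*}$ tends to $M(s_*)$ as $\nu\downarrow0$.
\end{proof}

For $-1\le\alpha<0$, the same supremum is infinite. Indeed, take $\chi(s)=-\nu/(1+s)$ with $0<\nu<\min\{\epsilon,\beta\}$. Then $w_n(x)/\vf_\alpha(x)\to\infty$ as $x\uparrow0$, while $\vf_\alpha\ge\beta$ on $I_\alpha$. A weighted bound does hold for all negative indices, and it strengthens the estimate on compact sets in \cite{KU}.

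\begin{corollary}\label{cor:W}
Let $\alpha<0$, $\nu>\epsilon$ and $F\in\calF_\alpha(n,\epsilon)$. Then
$$
\sup_{-1<x<0}|x|^\nu\left|\frac{w_n(x)}{\vf_\alpha(x)}-1\right|\le\left(\frac1\beta+\frac1{e(\nu-\epsilon)}\right)\epsilon.
$$
\end{corollary}

\begin{proof}
By \eqref{eq:env}, the expression at $x_s$ is at most $\epsilon(\beta^{-1}+s)e^{-(\nu-\epsilon)s}$.
\end{proof}

The next theorem shows that, whatever the norming constants, a rate for the densities forces a rate in the von Mises condition.

\begin{theorem}\label{thm:W2}
Let $\alpha<0$. If $\Omega_n\le1/(2\beta)$, then $\omega_F<\infty$. Moreover,
$$
\eta_n\lesssim\Omega_n\qquad\text{and}\qquad\eta_{2n}\lesssim\sup_{m\ge n}\delta_m.
$$
If $\alpha<-1$, then the estimates \eqref{eq:B} hold.
\end{theorem}

\begin{proof}
Let $\Omega_n\le1/(2\beta)$. By \eqref{eq:q} and \eqref{eq:potter}, uniformly in $t\ge n$,
$$
\frac{\omega_F-u_t}{q(t)}=\int_0^\infty e^{-s/\beta}e^{\ell(t)-\ell(te^s)}\,ds=\beta+O(\Omega_n).
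$$
So $\omega_F<\infty$. The left-hand side equals $\beta+k_\alpha(u_t)$, whence $\eta_n\lesssim\Omega_n$. The bound on $\eta_{2n}$ then follows from Lemma \ref{lem:conv}. If $\alpha<-1$, Theorem \ref{thm:W} gives $\Delta_n\le D_n\lesssim\eta_n\lesssim\Omega_n$. With Lemma \ref{lem:conv}, this proves \eqref{eq:B}.
\end{proof}

We now treat the indices $-1\le\alpha<0$.

\begin{theorem}\label{thm:W3}
Let $\alpha=-1$ and $\rho_n:=\sup F'/\inf F'$, both taken over $(u_n,\omega_F)$. Then
$$
\min\left\{\frac12,\frac{\rho_n-1}4\right\}\le\Delta_n\le\rho_n-1.
$$
Hence $\Delta_n\to0$ if and only if $F'$ has a finite positive limit at $\omega_F$. Furthermore, $\delta_n\to0$ if and only if $\Omega_n\to0$.
\end{theorem}

\begin{proof}
Here $\vf_{-1}=\mathbf 1_{(-1,0)}$. If $\rho_n<\infty$, then $F'$ is bounded away from zero on $(u_n,\omega_F)$, so $\omega_F<\infty$. The mean of $w_n$ over $(-1,0)$ is $1$. Thus $\rho_n^{-1}\le w_n\le\rho_n$ there, which gives the upper bound.

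Suppose that $\sup_\R|w_n^{a,b}-\vf_{-1}|=d<1/2$. The set where $w_n^{a,b}>0$ is an open interval containing $(-1,0)$, and $w_n^{a,b}$ is continuous on it. It cannot contain the jump points $-1$ and $0$, so it equals $(-1,0)$. Hence $\rho_n\le(1+d)/(1-d)\le1+4d$, which gives the lower bound. The condition $\rho_n\to1$ is the Cauchy criterion for $\log F'$ at $\omega_F$.

If $\delta_n\to0$, then $\Omega_n\to0$ by Lemma \ref{lem:conv}. Conversely, let $\Omega_n\to0$ and $0<\nu<1$. By Theorem \ref{thm:W2} and Corollary \ref{cor:W}, $w_n\to1$ uniformly on $(-1,-\nu)$. The function $(1-\nu)w_n((1-\nu)x-\nu)$ has the form $w_n^{a,b}(x)$. Hence $\limsup\delta_n\le\nu$, and $\nu$ is arbitrary.
\end{proof}

\begin{theorem}\label{thm:W4}
Let $-1<\alpha<0$. Then $\delta_n=\infty$ for all $n$, unless $\omega_F<\infty$ and there is $c>0$ such that
$$
R(y):=F'(\omega_F-y)-c\beta y^{\beta-1}
$$
is bounded as $y\downarrow0$. In the latter case, put $a_n^*:=(cn)^{-1/\beta}$.
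\begin{enumerate}
\item If $a_n^*>\omega_F-u_n$, then $\delta_n\ge\beta$. Otherwise
$$
\delta_n=c^{-1/\beta}n^{1-1/\beta}\sup_{0<y<a_n^*}|R(y)|.
$$
\item If $a_n^*=\omega_F-u_n$, then $\Delta_n=\delta_n$. Otherwise $\Delta_n\ge\beta/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $w:=w_n^{a,b}$ has a finite error on $(-1,0)$. Since $\beta<1$, we have $w(x)\to\infty$ as $x\uparrow0$. As $F'$ is continuous on $[u_n,\omega_F)$, this forces $b=\omega_F<\infty$. For $0<y<\min\{a,\omega_F-u_n\}$, we then have
\begin{equation}\label{eq:sing}
w(-y/a)-\vf_\alpha(-y/a)=na\left\{F'(\omega_F-y)-\frac{\beta y^{\beta-1}}{na^\beta}\right\}.
\end{equation}
So $R$ is bounded near $0$ for $c=1/(na^\beta)$. At most one $c$ has this property, because $y^{\beta-1}$ is unbounded. Hence $(a_n^*,\omega_F)$ is the only pair that can give a finite error, and it remains to evaluate the error for this pair.

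If $a_n^*>\omega_F-u_n$, then $w$ vanishes on a subinterval of $(-1,0)$, where $\vf_\alpha\ge\beta$. Otherwise \eqref{eq:sing} covers all of $(-1,0)$ and gives the formula for $\delta_n$. If $a_n^*=\omega_F-u_n$, then $w$ vanishes outside $(-1,0)$, so $\Delta_n=\delta_n$. If $a_n^*<\omega_F-u_n$, then $w$ is continuous at $-1$, where $\vf_\alpha$ jumps by $\beta$, so $\Delta_n\ge\beta/2$.
\end{proof}

\begin{example}
\begin{enumerate}
\item ({\it Power tails}) If $\oF(x)=c(\omega_F-x)^\beta$ near $\omega_F$, as for the uniform distribution, then $k_\alpha=0$ there. Hence $D_n=0$ for all large $n$.
\item ({\it Weibull distribution}) Let $F(-y)=\exp(-y^\beta)$ for $y>0$, with $0<\beta<1$. The only candidate is $c=1$, and $R(y)\sim-\beta y^{2\beta-1}$. Since $\oF(-y)\le y^\beta$, we have $a_n^*\le\omega_F-u_n$. By Theorem \ref{thm:W4}, $\delta_n\sim\beta/n$ if $\beta\ge1/2$, and $\delta_n=\infty$ if $\beta<1/2$. So no choice of norming constants repairs the failure for $\beta<1/2$ observed in \cite{KU}.
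\end{enumerate}
\end{example}

\section{The case $\alpha=0$ (Gumbel type)}

In this section $a_n=\oF(u_n)/F'(u_n)$ and $b_n=u_n$, and $\omega_F$ may be finite or infinite.

\begin{definition}
For $n>1$ and $\epsilon>0$, let $\calF_0(n,\epsilon)$ be the set of all $F$ such that
\begin{enumerate}
\item[(G-1)] \eqref{eq:standing} holds with $\oF(x_0)>1/n$, and $F$ is twice differentiable on $(x_0,\omega_F)$;
\item[(G-2)] $\eta_n\le\epsilon$.
\end{enumerate}
\end{definition}

We bound $w_n$ by envelopes made of two generalized Pareto pieces of opposite shapes. For $0<|\theta|<1$, put
$$
U_\theta(x):=
\begin{cases}
(1-\theta x)^{1/\theta-1}, & 0\le x\le1;\\[1mm]
(1-\theta)^{1/\theta-1}\left(\dfrac{1+\theta x}{1+\theta}\right)^{-1/\theta-1}, & x\ge1,\ 1+\theta x>0;\\[1mm]
0, & 1+\theta x\le0.
\end{cases}
$$

\begin{lemma}\label{lem:U}
If $0<\epsilon<1$ and $F\in\calF_0(n,\epsilon)$, then $U_{-\epsilon}\le w_n\le U_\epsilon$ on $(0,\infty)$.
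\end{lemma}

\begin{proof}
Let $B:=(\omega_F-u_n)/a_n$. On $[0,B)$, define
$$
f(x):=\frac{\oF(a_nx+b_n)}{a_nF'(a_nx+b_n)}.
$$
Then $f>0$, $f(0)=1$, $|f'|\le\epsilon$ and $n\oF(a_nx+b_n)=\exp(-\int_0^x1/f)$. Hence
\begin{equation}\label{eq:wf}
w_n(x)=\frac1{f(x)}\exp\Bigl(-\int_0^x\frac{dt}{f(t)}\Bigr),\qquad0<x<B.
\end{equation}
Since $\int_0^B1/f=\infty$ and $f(x)\ge1-\epsilon x$, we have $B\ge1/\epsilon$. So it suffices to prove the upper bound for $x<B$ and the lower bound for $x<1/\epsilon$.

Fix such an $x$ and put $y:=f(x)\in[1-\epsilon x,1+\epsilon x]$. For $\theta=\pm\epsilon$, consider the broken line from $(0,1)$ to $(x,y)$ with slope first $\theta$ and then $-\theta$. Its corner has height $M=(1+y+\theta x)/2$, which is positive in the range considered. The integral of its reciprocal over $[0,x]$ is $\theta^{-1}\log(M^2/y)$. The line lies above $f$ for $\theta=\epsilon$ and below $f$ for $\theta=-\epsilon$. By \eqref{eq:wf}, the number
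$$
H_\theta(y):=y^{1/\theta-1}\left(\frac{1+y+\theta x}2\right)^{-2/\theta}
$$
is therefore an upper bound for $w_n(x)$ if $\theta=\epsilon$, and a lower bound if $\theta=-\epsilon$. Moreover,
$$
\frac d{dy}\log H_\theta(y)=\frac{(1+\theta)(y_\theta-y)}{2\theta My},\qquad y_\theta:=\frac{(1-\theta)(1+\theta x)}{1+\theta}.
$$
So moving $y$ towards $y_\theta$ increases $H_\epsilon$ and decreases $H_{-\epsilon}$.

If $x\ge1$, we replace $y$ by $y_\theta$. Then $M=(1+\theta x)/(1+\theta)$ and $H_\theta(y_\theta)=U_\theta(x)$. If $x\le1$, then
$$
y_\epsilon\le1-\epsilon x\le y\le1+\epsilon x\le y_{-\epsilon},
$$
so we may replace $y$ by $1-\theta x$. Then $M=1$ and $H_\theta(1-\theta x)=U_\theta(x)$.
\end{proof}

\begin{theorem}\label{thm:G}
Let $0<\epsilon\le1/3$. Then
$$
\max_{F\in\calF_0(n,\epsilon)}D_n=K_0(\epsilon)\qquad\text{and}\qquad\kappa\epsilon\le K_0(\epsilon)\le\kappa\epsilon+\epsilon^2.
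$$
The maximum is attained by a distribution satisfying the von Mises condition.
\end{theorem}

\begin{proof}
Put $V_\theta(x):=U_\theta(x)-e^{-x}$. Both densities vanish for $x\le0$. By Lemma \ref{lem:U}, the upper bound follows once we show that $|V_{\pm\epsilon}|\le K_0(\epsilon)$ on $[0,\infty)$.

For $0\le x\le1$ and $0<|\theta|<1$, expanding the logarithm gives
$$
U_\theta(x)=e^{-x}\exp\Bigl\{\sum_{j\ge1}\theta^jx^j\Bigl(\frac1j-\frac x{j+1}\Bigr)\Bigr\}.
$$
So $V_\theta(x)$ is a power series in $\theta$ with nonnegative coefficients and no constant term. In particular, $|V_{-\epsilon}|\le V_\epsilon\le K_0(\epsilon)$ on $[0,1]$. The linear coefficient is $e^{-x}(x-x^2/2)$, whose maximum is $\kappa$, attained at $x=2-\sqrt2$. The sum of all the coefficients is at most $1$, since $V_\theta(x)\le1$ for $0<\theta<1$. This proves $\kappa\epsilon\le K_0(\epsilon)\le\kappa\epsilon+\epsilon^2$.

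Now let $\theta=\pm\epsilon$. On $[1,\infty)$, the function $V_\theta$ is $C^1$, because $1/\epsilon-1\ge2$, and it tends to $0$. So $|V_\theta|$ attains its maximum either at $1$, which we have already treated, or at a critical point $x>1$. At such a point $U_\theta'(x)=-e^{-x}\ne0$. Hence $1+\theta x>0$ and
$$
e^{-x}=-U_\theta'(x)=\frac{1+\theta}{1+\theta x}U_\theta(x).
$$
It follows that
$$
|V_\theta(x)|=\frac{\epsilon(x-1)e^{-x}}{1+\theta}\le\frac32e^{-2}\epsilon<0.21\,\epsilon<K_0(\epsilon).
$$

To attain the bound, choose a smooth $f>0$ on $\R$ such that $f(x)=1-\epsilon x$ on $[0,1]$, $|f'|\le\epsilon$, and $f'$ has compact support. Define $\oF(x):=\min\{1,n^{-1}\exp(-\int_0^x1/f)\}$. Then $u_n=0$, $a_n=1$ and $k_0=f'$. By \eqref{eq:wf}, $w_n=U_\epsilon$ on $(0,1]$, so $D_n=K_0(\epsilon)$.
\end{proof}

The next result needs no second derivative.

\begin{theorem}\label{thm:G2}
Let $\alpha=0$ and assume only \eqref{eq:standing}. Then $D_n\lesssim\Omega_n$, and the estimates \eqref{eq:B} hold.
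\end{theorem}

\begin{proof}
Let $\Omega_n\le1/2$ and $S(x):=n\oF(a_nx+b_n)$ for $x\ge0$. If $S(x)=e^{-s}$ with $s>0$, then \eqref{eq:q} gives $w_n(x)/S(x)=e^{\ell(ne^s)-\ell(n)}$. By \eqref{eq:potter},
$$
|w_n(x)-S(x)|\le\Omega_n(1+s)e^{(1-s)/2}\le2\Omega_n.
$$
If $S(x)=0$, then $w_n(x)=0$ and the same bound holds. The function $S$ is absolutely continuous, with $S(0)=1$ and $S'=-w_n$ almost everywhere. Therefore
$$
|S(x)-e^{-x}|=\left|\int_0^xe^{t-x}(S(t)-w_n(t))\,dt\right|\le2\Omega_n.
$$
Hence $\Delta_n\le D_n\le4\Omega_n$. With Lemma \ref{lem:conv}, this proves \eqref{eq:B}.
\end{proof}

\begin{example}
\begin{enumerate}
\item ({\it Normal distribution}) By the expansion of Mills' ratio, $k_0(x)=x\oF(x)/F'(x)-1\sim-x^{-2}$, $u_n^2\sim2\log n$ and $a_n\sim1/u_n$. Thus $\eta_n\sim1/(2\log n)$, and $f(x)=1-\eta_nx+o(\eta_n)$ uniformly on $[0,1]$. By \eqref{eq:wf},
$$
w_n(x)-e^{-x}=\eta_ne^{-x}(x-x^2/2)+o(\eta_n),\qquad0<x\le1.
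$$
Together with Theorem \ref{thm:G}, this gives
$$
D_n\sim\frac{(\sqrt2-1)e^{\sqrt2-2}}{2\log n}.
$$
The normal law is thus asymptotically a worst case. The bound stated for it in \cite{KU} is $O(1/\sqrt{\log n})$. Since $t\ell'(t)=-k_0(u_t)$, we also have $\Omega_n\sim1/(2\log n)$. By Theorem \ref{thm:G2}, no norming constants give an error $o(1/\log n)$ on $(0,\infty)$, in parallel with \cite{Hall79}.
\item Let $F'(x)=Ce^{-x}(1+e^{-x}\sin e^{2x})$ for $x>0$, where $C$ is the normalizing constant. Then $F'/\oF=1+O(e^{-x})$, so $\Omega_n=O(n^{-1})$ and $D_n=O(n^{-1})$. Yet $k_0=-1-\oF F''/(F')^2$ is unbounded near $\infty$. So the von Mises condition is not necessary in the Gumbel case, even for the rate $n^{-1}$.
\end{enumerate}
\end{example}

\begin{remark}\label{rem:KU}
We show how Theorem \ref{thm:A} implies the theorem of \cite{KU}. There $F=\exp\{-e^{-\phi}\}$, and the remainder $h_\alpha$ is defined like $k_\alpha$, with $\phi'$ in place of $F'/\oF$. It is assumed that $|h_\alpha|\le g$, where $g$ is non-increasing and tends to $0$. Put $z:=-\log F$ and $\sigma(z):=(e^z-1)/z$. Then $\oF/F'=\sigma(z)/\phi'$, so
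$$
k_\alpha+\beta=\frac{h_\alpha+\beta}{\sigma(z)}\quad(\alpha\ne0),\qquad k_0=h_0\,\sigma(z)-z\sigma'(z).
$$
The threshold $F^{-1}(e^{-1/n})$ used in \cite{KU} is $u_t$ with $t=(1-e^{-1/n})^{-1}\in(n,n+1)$. Hence $\eta_t=O(n^{-1}\lor g(u_t))$. On $I_\alpha$, the density considered there is $(n\lambda/t)w_t(\lambda x)$, where $\lambda=1$ for $\alpha\ne0$ and $\lambda=(t-1)/n$ for $\alpha=0$. For $\alpha\notin[-1,0)$, its uniform distance from $\vf_\alpha$ on $I_\alpha$ is thus at most $D_t+O(n^{-1})$. By Theorem \ref{thm:A}, this is $O(n^{-1}\lor g(u_t))$.
\end{remark}

\end{document}
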